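# A smoothed analysis of iterative scaling for general log-linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative scaling is the standard method for computing a distribution with prescribed margins and odds ratios. In the worst case, its linear rate of convergence is exponentially close to one. This paper shows that such cases are rare in every general log-linear model, with or without the overall effect. The model and its offset are arbitrary but fixed. The margins are random, for example those of a Dirichlet table or of a randomly perturbed table. With probability $1-\delta$, iterative scaling, normalized at each step, attains relative accuracy $\varepsilon$ in all cells within $P\log(3/\varepsilon)$ iterations. Here $P$ is polynomial in the table size, the logarithm of the offset, $1/\delta$, a bound on the concentration of the margins, and two constants of the design matrix that are polynomially bounded for hierarchical models. For two-way tables, the bound on the rate does not involve the odds ratios, and annealing makes the iteration count polylogarithmic in the log odds ratios. Examples show that neither improvement of the rate extends to all models.

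## 1 Introduction

A log-affine model prescribes the odds ratios of a distribution and leaves its margins free. The member of the model with given margins is usually found by iterative proportional fitting (IPF; Deming & Stephan, 1940; Csiszár, 1975) or by generalized iterative scaling (Darroch & Ratcliff, 1972). Klimova and Rudas (2015) and Klimova (2023) extended these procedures to models without the overall effect. In the geometric power analysis of Klimova (2023), the odds ratios of the alternative are fixed, and iterative scaling is applied to the margins of many tables drawn from a Dirichlet distribution. Convergence is proved there without a rate. This use of the algorithm raises the question studied here: how fast is iterative scaling when the odds ratios are arbitrary and the margins are random?

The general guarantees are of two kinds. Bounds that are polynomial in the size of the problem are also polynomial in $1/\varepsilon$ (Altschuler, Weed, & Rigollet, 2017; Dvurechensky, Gasnikov, & Kroshnin, 2018). Bounds proportional to $\log(1/\varepsilon)$ have constants that are either not explicit (Luo & Tseng, 1992) or exponential in the log odds ratios (Franklin & Lorenz, 1989; Carlier, 2022). For two margins, where IPF is called the Sinkhorn algorithm, better rates hold under structural assumptions on the kernel or the marginals (Chizat, Delalande, & Vaškevičius, 2024; He, 2026a); see also He (2026b). For general models, polynomial bounds in $\log(1/\varepsilon)$ have been obtained for other algorithms, such as the ellipsoid method (Singh & Vishnoi, 2014; Straszak & Vishnoi, 2019).

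This paper proves such a bound for iterative scaling itself, in the sense of smoothed analysis (Spielman & Teng, 2004). Let $L$ be the largest absolute value of the log offset. With high probability over the margins, the convergence factor is $1-\Omega(1/L)$ as $L$ grows, with polynomial dependence on the other parameters. In the worst case it is $1-O(e^{-L})$. The order $1/L$ cannot be improved when only the rank and the conditioning of the design matrix are fixed. For sufficiently large Poisson samples, the sampling noise can replace the perturbation, at the price of a factor $\sqrt N$.

A second bound on the rate does not involve the offset and is polynomial for two-way tables. It implies that the annealing heuristic known as $\varepsilon$-scaling (see Schmitzer, 2019) solves optimal transport problems with random margins in a number of Sinkhorn iterations polynomial in $\log(1/\varepsilon)$.

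The main argument is one-dimensional. When mass is added to a cell, its fitted probability increases at a speed proportional to its leverage. The fitted probability cannot increase quickly for long, so a cell is unlikely to have both a small fitted value and a large leverage. This is a continuous relative of the isolation lemma (Mulmuley, Vazirani, & Vazirani, 1987; Beier & Vöcking, 2006), and it resembles the averaging argument of Wegner (1981). The passage from conditioning to iteration counts combines Pinsker's inequality, as in the works on the Sinkhorn algorithm cited above, with a self-concordance estimate in the style of Bach (2010).

Section 2 sets the notation. Section 3 bounds the condition number of a fit with random margins, and Section 4 derives the iteration bounds. Section 5 gives examples that limit possible improvements, and Section 6 concludes. The proofs are in the Appendix.

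## 2 Background and notation

Let $\mathbf A=(a_{ij})$ be a non-negative $I\times J$ matrix of rank $r\ge2$, without zero rows or columns. Its columns may be linearly dependent. Denote its rows by $a_i$ and its column span by $V$. The matrix is scaled so that its row sums $s_i$ are at most one, and $\sigma=\min_i s_i$. Note that $s=(s_i)\in V$. For a non-negative vector $x$, write $|x|$ for its total. The open probability simplex is denoted by $\Delta_I$.

For an offset $\xi\in\mathbb R^I_{>0}$, the log-affine model is
$$\mathcal G(\xi)=\{p\in\Delta_I:\ \log p-\log\xi\in V\}.$$
The choice $\xi=\mathbf 1$ gives the log-linear model. The overall effect, $\mathbf 1\in V$, is not assumed.

For $x>0$, let $[x]=(x_ic^{s_i})_i$, where $c>0$ is the unique number that makes the total equal to one. Then $[\xi]\in\mathcal G(\xi)$. Put
$$L=\max_i|\log\xi_i|,\qquad \Lambda=(2L+\log I)/\sigma .$$
All entries of $[\xi]$ are at least $e^{-\Lambda}$, because either $c\ge1$ or $1\le Ie^Lc^{\sigma}$.

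The *margins* of a positive table $y$ are $\tau=\mathbf A'y/|\mathbf A'y|$. They range over the relative interior $M^\circ$ of the polytope
$$M=\operatorname{conv}\{b_1,\dots,b_I\},\qquad b_i=a_i/s_i,$$
which has dimension $r-1$. For each $\tau\in M^\circ$ there is a unique $\hat p\in\mathcal G(\xi)$ such that
$$\mathbf A'\hat p=\gamma\tau,\qquad \gamma=s'\hat p\in[\sigma,1]. \tag{1}$$
It is the maximum likelihood estimate and will be called the *fit* (Klimova & Rudas, 2015; see also Lemma A.1).

Write $\langle z,w\rangle=\sum_i\hat p_iz_iw_i$ and $\|z\|^2=\langle z,z\rangle$. The condition number of the fit is
$$h=\max_{z\in V\setminus\{0\}}\frac{\|z\|_\infty^2}{\|z\|^2}\ \ge 1. \tag{2}$$
It is large when some log probability can be changed substantially with little effect on the likelihood.

Two further constants depend on $\mathbf A$ only:

- $\kappa$ is the least number such that every $z\in V$ equals $\mathbf A\beta$ for some $\beta$ with $\|\beta\|_\infty\le\kappa\|z\|_\infty$.
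- $\chi$ is the least number such that $\|z\|_\infty^2\le\chi^2\sum_{i\in S}z_i^2$ for all $z\in V$ and all sets $S$ of cells whose rows have rank $r$.

*Example 2.1.* Consider a hierarchical model with $g$ generators, each containing at most $d$ variables. Let $\mathbf A$ consist of the indicators of the marginal cells, divided by $g$. Then $\sigma=1$. In the corner-point expansion of $z\in V$, the term for a set $B$ of variables is bounded by $2^{|B|}\|z\|_\infty$. Assigning each term to a generator that contains it gives $\kappa\le3^dg$, which is polynomial in $J$.

For independence in an $n\times m$ table, $\kappa\le6$ and $\chi^2\le n+m-1$. Indeed, a set of cells of full rank contains a spanning tree of the complete bipartite graph, and each entry of $z$ is an alternating sum along a path in this tree. □

*Example 2.2.* The vaccination model of Klimova (2023) has no overall effect. After scaling,
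$$\mathbf A'=\frac13\begin{pmatrix}3&2&1&0\\0&1&1&1\end{pmatrix},$$
so $\sigma=1/3$ and $\kappa\le3$. □

## 3 Conditioning of a fit with random margins

For a cell $i$ and a point $\tau_0$ on the relative boundary of $M$, the set
$$\{b_i+e^{-v}(\tau_0-b_i):\ v>0\}$$
is called an *$i$-segment*. Every point of $M^\circ$ other than $b_i$ lies on exactly one $i$-segment. Adding mass to cell $i$ of a table $y$ moves its margins along such a segment, with $v=\log|\mathbf A'y|+\text{const}$.

**Definition 3.1.** Let $\phi\ge1$ and $0<\theta\le1$. A random $\tau$ with a density on $M$ is *$(\phi,\theta)$-spread* if, for every $i$, conditionally on the $i$-segment containing $\tau$, its position $v$ satisfies
$$\Pr(v\in E)\le\{\phi\cdot\operatorname{length}(E)\}^{\theta}\quad\text{for all Borel sets }E.$$

**Lemma 3.2.** *The margins are $(\phi,\theta)$-spread in each of the following cases.*

1. *They are the margins of a table drawn from the Dirichlet distribution $Dir_I(\theta)$, $0<\theta\le1$. Here $\phi=4I/\sigma$.*
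2. *They are the margins of a table with independent entries in $(0,1]$ whose densities are at most $\phi_0$. Here $\phi=I\phi_0/\sigma$ and $\theta=1$.*
3. *They are uniform on $M$. Here $\phi=r-1$ and $\theta=1$.*

Case 1 includes the uniform and Jeffreys distributions used in geometric power analysis. Case 2 includes an arbitrary table whose entries are perturbed uniformly over intervals of length $1/\phi_0$.

Throughout, $\mathbf A$ and $\xi$ are fixed before the margins are drawn. Individual fitted probabilities may be extremely small. The first theorem says that the cells that are not small nevertheless identify all parameters of the model.

**Theorem 3.3.** *Let $\tau$ be $(\phi,\theta)$-spread and $0<\rho\le\sigma^2/(4I)$. For every offset,*
$$\Pr\big(\operatorname{rank}\{a_i:\hat p_i>\rho\}<r\big)\le2I(\phi\rho/\sigma)^\theta .$$

For the saturated model with uniform $\tau$, the left side equals $1-(1-I\rho)^{I-1}$ and the right side equals $2I(I-1)\rho$. Thus the bound is attained up to a factor of two as $\rho\to0$.

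**Theorem 3.4.** *Let $\tau$ be $(\phi,\theta)$-spread and $0<\delta<1$. With probability at least $1-\delta$, one has $h\le\min\{H_1(\delta),H_2(\delta)\}$, where*
$$H_1(\delta)=\frac{81\,\phi^2r^2}{\sigma^4}\Big(\frac r\delta\Big)^{2/\theta}\Lambda,\qquad H_2(\delta)=\frac{2\,\phi\,\chi^2}{\sigma^2}\Big(\frac{2I}\delta\Big)^{1/\theta}.$$

The first bound does not involve the submatrices of $\mathbf A$, however ill-conditioned they are. The second does not involve the offset.

Observed counts are integers, so their margins have no density. The next result covers this case. The model is not assumed to hold.

**Theorem 3.5.** *Let $y_i$ be independent Poisson counts with means $\mu_i>0$. Put $N=\sum_i\mu_i$ and $\eta=\min_i\mu_i/N$. For $0<\delta<1$, let*
$$H_3(\delta)=\frac{400\,I\Lambda\sqrt N}{\sigma^3\eta^{3/2}\delta}.$$
*If $\sqrt N\ge800I^2\Lambda/(\sigma^4\eta^{3/2}\delta)$, then with probability at least $1-\delta$ all counts are positive and the fit to their margins has $h\le H_3(\delta)$.*

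## 4 Iterative scaling with random margins

The procedure below uses the scaling step of Klimova (2023), with the adjustment factor reset at every iteration instead of in an outer loop. When all row sums equal one, its iterates are the normalized iterates of Darroch and Ratcliff (1972).

**Normalized Iterative Scaling Algorithm (NIS):**

- *Input:* a design matrix $\mathbf A$; an offset $\xi$; margins $\tau\in M^\circ$.
- *Initialize:* $p^{(0)}=[\xi]$.
- *Iterate for $n\ge0$:* with $u=\mathbf A'p^{(n)}$, set
$$p^{(n+1)}=[x],\qquad x_i=p_i^{(n)}\prod_{j=1}^J(\tau_j/u_j)^{a_{ij}}. \tag{3}$$

The results of this section also hold for the classical IPF in a hierarchical model, with one cycle through the $g$ generators counted as an iteration. Put $K=\kappa^2$ for NIS and $K=g\kappa^2$ for IPF. Arithmetic is exact. A distribution $p$ is called *$\varepsilon$-accurate* if $|\log(p_i/\hat p_i)|\le\varepsilon$ for all $i$.

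**Theorem 4.1.** *Fix $\mathbf A$ and $\xi$. Let $\tau$ be $(\phi,\theta)$-spread, let $0<\delta<1$, and put $H=\min\{H_1(\delta),H_2(\delta)\}$. With probability at least $1-\delta$, simultaneously for all $\varepsilon\in(0,1]$, the iterate $p^{(n)}$ is $\varepsilon$-accurate whenever*
$$n\ge6KH^2\Lambda/\sigma+16KH\log(3/\varepsilon). \tag{4}$$
*Under the assumptions of Theorem 3.5, the same holds with $H=H_3(\delta)$.*

For a hierarchical model, apply this theorem to uniform margins. Outside a fraction $\delta$ of the polytope $M$, the number of iterations is then polynomial in $J$, $\log I$, $L$ and $1/\delta$, and linear in $\log(3/\varepsilon)$. The number of cells enters only through its logarithm.

In the Monte-Carlo estimation of geometric power, a Dirichlet table is fitted under $\mathcal G(\xi)$, and the result is fitted under $\mathcal G(\mathbf 1)$. By (1), the first fit has the same margins as the Dirichlet table. Therefore Theorem 4.1 applies to both fits.

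When $H=H_2$, the offset appears only in the first term of (4). This dependence can be reduced by introducing the odds ratios gradually.

**Annealed Iterative Scaling Algorithm:**

- *Input:* $\mathbf A$; $\xi$; $\tau$; a number $n$ of iterations per stage.
- *Initialize:* set $k_*=\lceil\log_2(1+L)\rceil$, define $\log\xi^{(k)}=2^{k-k_*}\log\xi$, and take $p=[\xi^{(0)}]$.
- *For $k=0,\dots,k_*$:* apply $n$ iterations to $p\in\mathcal G(\xi^{(k)})$. If $k<k_*$, replace $p$ by $[(p_i^2)_i]\in\mathcal G(\xi^{(k+1)})$.

**Theorem 4.2.** *Fix $\mathbf A$ and $\xi$. Let $\tau$ be $(\phi,\theta)$-spread, let $\delta,\varepsilon\in(0,1)$, and put $H=H_2(\delta/(k_*+1))$. If*
$$n\ge6KH^2(2+\log I)/\sigma^2+16KH\log(3/\varepsilon),$$
*then the output of the annealed algorithm is $\varepsilon$-accurate with probability at least $1-\delta$.*

For fixed $\theta$, the total number of iterations is thus polynomial in $\log(2+L)$.

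**Corollary 4.3.** *Fix an $m\times m$ cost matrix $C$ with entries in $[0,1]$, where $m\ge2$. Let the row and column margins be independent and uniform on $\Delta_m$, and let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, annealed IPF produces, after*
$$O\big(m^8\delta^{-2}\log^4(m/\varepsilon)\big)$$
*cycles, a table whose entries are within factors $e^{\pm\varepsilon}$ of a transport plan with these margins and with cost at most $\varepsilon$ above the minimum.*

## 5 Examples of slow convergence

The *local factor* of NIS is the spectral radius of the derivative of the map (3) at $\hat p$. By Lemma A.4, it is at most $1-1/(16\kappa^2h)$, and for every non-zero $w\in V$ with $\hat p'w=0$ it is at least
$$1-\frac{\|w\|^2}{t_{\min}\|w\|_\infty^2},\qquad t_{\min}=\min_j(\mathbf A'\hat p)_j. \tag{5}$$

*Example 5.1.* The margins have to be random. Take independence in a $2\times2$ table, $\xi=(1,e^{-L},e^{-L},1)$, and all row and column probabilities equal to $1/2$. Then $\hat p=[\xi]$. With $w=(0,1,-1,0)$, the bound (5) shows that the local factor is at least $1-4e^{-L}$. □

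*Example 5.2.* The linear dependence of $H_1$ on $\Lambda$ is optimal. Take cells $i=0,\dots,m$, rows $a_i=(i/m,\,1-i/m)$ and $\xi_i=e^{-i^2}$. Then $r=2$, $\sigma=\kappa=1$ and $L=m^2$.

If $i_0$ is a mode of $\hat p$, then $\hat p_{i_0\pm k}\le e^{-k(k-1)}$. Hence the variance of $i$ under $\hat p$ is at most $2\sum_{k\ge1}k^2e^{-k(k-1)}<4$. Taking $w$ to be $i$ minus its mean gives $h\ge L/16$ for all margins. For uniform $\tau$, one has $t_{\min}\ge1/4$ with probability $1/2$, and then the local factor is at least $1-64/L$. □

In Example 5.2, the number of cells grows like $\sqrt L$. The next theorem shows that, for general models, no bound on the rate can be polynomial in $I$ and $\log L$. Its construction encodes the iterates of a tent map.

**Theorem 5.3.** *For every $m\ge2$ there is a model with $I=3m$, $\sigma=2/9$, $\kappa\le12$ and $L=6^m$, and a table $\bar y$ with entries in $\{1,2\}$, with the following property. For the margins of every table whose entries are within one percent of those of $\bar y$, the local factor of NIS is at least $1-60m2^{-m}$.*

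## 6 Conclusion

For a fixed model and fixed odds ratios, badly conditioned fits occur only on a small set of margins. On random margins, iterative scaling therefore has a polynomial iteration bound with logarithmic dependence on the accuracy, provided that $\kappa$ and $1/\sigma$ are polynomially bounded. This includes all hierarchical models. For two-way tables, the result complements that of Franklin and Lorenz (1989): their rate depends on the odds ratios and holds for all margins, whereas the rate given by $H_2$ does not depend on the odds ratios and holds for most margins.

The powers of $I$, $r$ and $1/\delta$ have not been optimized, and the bounds are not meant to predict iteration counts in practice. It remains open whether a rate polynomial in $I$ and $\log L$ holds for all hierarchical models, in particular for the model of no three-way interaction.

## Appendix: Proofs

### The fit and its derivative

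Let $T=\{w\in V:\hat p'w=0\}$, the tangent space of the model at $\hat p$ in logarithmic coordinates. Define $k_i\in T$ by $\langle k_i,w\rangle=w_i$ for all $w\in T$, and put
$$h_i=(k_i)_i=\|k_i\|^2=\max_{w\in T\setminus\{0\}}w_i^2/\|w\|^2 .$$
Then $h_i\le h$ and $\|k_i\|_\infty\le h$. The leverage $\hat p_ih_i$ lies in $[0,1]$.

Every $z\in V$ can be written as
$$z=w+cs,\qquad c=\hat p'z/\gamma,\quad w\in T. \tag{6}$$
Here $|c|\le\|z\|/\sigma$ and $\|w\|\le2\|z\|/\sigma$. Consequently, for $x\ge1$,
$$h_i\le x\quad\Longrightarrow\quad z_i^2\le9x\|z\|^2/\sigma^2\ \text{ for all }z\in V. \tag{7}$$

Below, $D$ denotes the Kullback–Leibler divergence.

**Lemma A.1.** *The solution of (1) exists, is unique, and is smooth in $\tau\in M^\circ$. If $q\ge0$ satisfies $\mathbf A'q=\tau$ and $\ell(p)=q'\log p$, then*
$$f(p):=\ell(\hat p)-\ell(p)=D(\hat p\,\|\,p)/\gamma\quad\text{for }p\in\mathcal G(\xi). \tag{8}$$
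*Moreover, $f([\xi])\le\Lambda/\sigma$ and $q_i\log(1/\hat p_i)\le\Lambda|q|\le\Lambda/\sigma$.*

*Proof.* First choose $q>0$, which is possible because $\tau\in M^\circ$. The upper level sets of $\ell$ on $\mathcal G(\xi)$ are compact, so a maximizer $\hat p$ exists. Stationarity gives $q'w=0$ for all $w\in T$. Hence $\mathbf A'\hat p$ is proportional to $\tau$, and summing the coordinates identifies $\gamma$.

For any solution of (1) and any admissible $q$, write $\log(\hat p/p)=\mathbf A\beta$. Both sides of (8) equal $\tau'\beta$. Thus every solution is a strict global maximizer, which proves uniqueness.

The map $p\mapsto\mathbf A'p/|\mathbf A'p|$ has an injective differential. Indeed, if $w\in T$ and $\sum_i\hat p_iw_ia_i$ is proportional to $\mathbf A'\hat p$, then $\|w\|^2$ is a multiple of $\hat p'w=0$. Both $\mathcal G(\xi)$ and $M^\circ$ have dimension $r-1$, so the inverse map is smooth.

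Finally, $s'q=1$ gives $|q|\le1/\sigma$, and $0\le-\ell(\hat p)\le-\ell([\xi])\le\Lambda|q|$. This implies the remaining inequalities. □

**Lemma A.2.** *Regard $\hat p$ as a function of $t$ through $\tau=t/|t|$. The derivative of $\log\hat p$ in the direction $a_i$ is $(\gamma/|t|)k_i$. In particular, along an $i$-segment in $M^\circ$,*
$$\frac{d}{dv}\log\hat p_i=\frac{\gamma}{s_i}h_i\ge\sigma h_i. \tag{9}$$

*Proof.* The derivative $z$ belongs to $T$. Differentiate $\mathbf A'\hat p=(\gamma/|t|)t$, and multiply by a vector $\beta$ such that $w=\mathbf A\beta\in T$. Since $\beta't=0$, the result is $\langle z,w\rangle=(\gamma/|t|)w_i$. This identifies $z$. For (9), take $t=\tau_0+(e^v-1)a_i/s_i$, so that $|t|=e^v$. □

### Random margins

*Proof of Lemma 3.2.* In each case, it is enough to condition on variables that determine the $i$-segment.

In case 1, represent the table by independent Gamma$(\theta)$ variables $y_k$, and condition on the ratios of those with $k\ne i$. Put $Y=\sum_{k\ne i}y_k$ and $\omega=\log(1+y_i/Y)$. The variable $\omega$ is independent of these ratios. Its density is proportional to $e^{-(I-1)\theta\omega}(1-e^{-\omega})^{\theta-1}$, which is decreasing. Also, $dv/d\omega=s_i|y|/|\mathbf A'y|\ge\sigma$. Therefore, with $\lambda=\operatorname{length}(E)/\sigma\le1$,
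$$\Pr(v\in E)\le\Pr(\omega\le\lambda)\le\frac{\mathbb E\{(e^\lambda-1)Y\}^\theta}{\Gamma(1+\theta)}\le(4I\lambda)^\theta .$$
The last step uses Jensen's inequality, $e^\lambda-1\le2\lambda$ and $\Gamma(1+\theta)\ge2^{-\theta}$. For $\lambda>1$ the claim is trivial.

In case 2, condition on the other entries and use $dy_i/dv=|\mathbf A'y|/s_i\le I/\sigma$.

In case 3, polar coordinates centered at $b_i$ show that $v$ is exponential with rate $r-1$. □

*Proof of Theorem 3.3.* Let $X_i=\hat p_ih_i\,\mathbb I(\hat p_i\le\rho)\in[0,1]$. By (9), $\hat p_i$ is non-decreasing along an $i$-segment, and its derivative is at least $\sigma\hat p_ih_i$. Hence $\int X_i\,dv\le\rho/\sigma$ on every such segment. Conditionally on the segment, Jensen's inequality gives
$$\mathbb EX_i=\int_0^1\Pr(X_i>u)\,du\le\int_0^1\big(\phi\operatorname{length}\{v:X_i>u\}\big)^\theta du\le(\phi\rho/\sigma)^\theta. \tag{10}$$

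Suppose that the rows indexed by $S=\{i:\hat p_i>\rho\}$ have rank less than $r$. Then some non-zero $z\in V$ vanishes on $S$. By the Cauchy–Schwarz inequality, $|\hat p'z|\le\sqrt{I\rho}\,\|z\|\le\sigma\|z\|/2$. In the decomposition (6), therefore, $|c|\le\|z\|/2$, and
$$\|w\mathbf 1_S\|\le|c|\le\|z\|-|c|\le\|w\mathbf 1_{S^c}\|.$$
In particular $w\ne0$, and
$$\sum_iX_i\ge\sum_{i\notin S}\hat p_iw_i^2/\|w\|^2\ge\tfrac12 .$$
Markov's inequality and (10) complete the proof. □

*Proof of Theorem 3.4.* Both bounds are non-random, so it suffices to prove each one separately.

For $H_2$, apply Theorem 3.3 with $\rho=\sigma^2(\delta/2I)^{1/\theta}/(2\phi)$, which is at most $\sigma^2/(4I)$. With probability at least $1-\delta$, the set $S=\{i:\hat p_i>\rho\}$ has full rank. Then
$$\|z\|_\infty^2\le\chi^2\sum_{i\in S}z_i^2\le(\chi^2/\rho)\|z\|^2\quad\text{for all }z\in V,$$
and $\chi^2/\rho=H_2(\delta)$.

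For $H_1$, consider an $i$-segment, and write its endpoint as $\tau_0=\mathbf A'q^0$ with $q^0\ge0$. The point at position $v$ equals $\mathbf A'q$, where $q$ is obtained from $e^{-v}q^0$ by adding $(1-e^{-v})/s_i$ to cell $i$. Since $q_i\ge v/(1+v)$, Lemma A.1 gives $\log(1/\hat p_i)\le(\Lambda/\sigma)(1+1/v)$. Integrating (9) and using $\hat p_i\le1$, one obtains
$$\int_{v_0}^\infty h_i\,dv\le\frac\Lambda{\sigma^2}\Big(1+\frac1{v_0}\Big)\quad\text{for all }v_0>0 .$$
Take $v_0=(\delta/r)^{1/\theta}/(3\phi)<1$ and $x=\Lambda/(\sigma v_0)^2\ge1$. Then
$$\operatorname{length}\{v:h_i>x\}\le v_0+v_0^2(1+1/v_0)\le3v_0,$$
and so $\Pr(h_i>x)\le\delta/r$ for each $i$.

Choose a set $B$ of $r$ rows that span a parallelepiped of maximal volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. Thus $\|z\|_\infty\le r\max_{i\in B}|z_i|$ on $V$. With probability at least $1-\delta$, one has $h_i\le x$ for all $i\in B$. By (7), it follows that $h\le9r^2x/\sigma^2=H_1(\delta)$. □

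*Proof of Theorem 3.5.* Write $H_3=H_3(\delta)$. The assumption on $N$ is equivalent to $2IH_3\le\sigma N$. Let $Y=y+U$, where the $U_i$ are independent and uniform on $[0,1]$, and let
$$\Omega=\{Y_i\ge1+\mu_i/2\text{ for all }i,\ |Y|\le2N\}.$$
The assumption implies $\eta N\ge40I/\delta$. By Chebyshev's inequality, $\Pr(\Omega^c)\le16I/(\eta N)+4/N\le\delta/2$.

Consider first the fit to $Y$. On $\Omega$, Lemmas A.1 and A.2 give
$$\log(1/\hat p_i)\le\Lambda|Y|/Y_i\le4\Lambda/\eta,\qquad \partial\log\hat p_i/\partial Y_i\ge\sigma h_i/(2N).$$
A coordinate line meets $\Omega$ in an interval, so $\int h_i\,\mathbb I(\Omega)\,dY_i\le8N\Lambda/(\sigma\eta)$. The density of $Y_i$ is bounded by the largest Poisson probability, which is at most $\mu_i^{-1/2}$. Hence
$$\mathbb E\big\{\mathbb I(\Omega)\max_ih_i\big\}\le8I\Lambda\sqrt N/(\sigma\eta^{3/2}).$$
By Markov's inequality and (7), with probability at least $1-\delta$ the event $\Omega$ occurs and the fit to $Y$ has $h\le0.36H_3$.

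On this event, move along $Y-\lambda U$, $0\le\lambda\le1$. All entries stay positive and the total stays at least $N/2$. By Lemma A.2,
$$\|d\log\hat p/d\lambda\|_\infty\le2Ih/(\sigma N).$$
As long as $\log\hat p$ is within distance one of its initial value in the maximum norm, (2) gives $h\le0.36eH_3<H_3$. The derivative is then less than one, so this distance is never reached. At $\lambda=1$ the table is $y$. □

### Convergence

**Lemma A.3.** *Let $H\ge h$. If one iteration takes $p\in\mathcal G(\xi)$ to $p^+$, then*
$$f(p)-f(p^+)\ge\frac{f(p)}{2KH\{4+Hf(p)\}}. \tag{11}$$
*For any start $p^{(0)}\in\mathcal G(\xi)$ and any $\varepsilon\in(0,1]$, the iterate $p^{(n)}$ is $\varepsilon$-accurate and satisfies $f(p^{(n)})\le1$ whenever*
$$n\ge6KH^2f(p^{(0)})+16KH\log(3/\varepsilon).$$

*Proof.* Let $u=\mathbf A'p$ and $\nu=u/|u|$. For NIS, let $c$ be the normalizing number in (3), so that $p_i^+=p_i\prod_j(c\tau_j/u_j)^{a_{ij}}$. As in Klimova (2023), the weighted inequality of arithmetic and geometric means yields
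$$1=|p^+|\le\sum_ip_i\Big(1-s_i+\sum_ja_{ij}\frac{c\tau_j}{u_j}\Big)=1-|u|+c .$$
Thus $c\ge|u|$. By Pinsker's inequality,
$$f(p)-f(p^+)=\sum_j\tau_j\log\frac{c\tau_j}{u_j}\ge D(\tau\|\nu)\ge\tfrac12\|\tau-\nu\|_1^2 .$$

For IPF, let $d_l$ be the $\ell_1$ change of the table in the $l$th step of the cycle. It equals the $\ell_1$ error of the marginal being corrected, so this step decreases $f$ by at least $d_l^2/2$. The $l$th marginal of $p$ is within $d_1+\dots+d_l$ of its target. Hence $\|\tau-\nu\|_1\le\sum_ld_l$, and the cycle decreases $f$ by at least $\|\tau-\nu\|_1^2/(2g)$.

Assume $p\ne\hat p$. Put $z=\log(p/\hat p)$ and $\zeta=\|z\|_\infty$, and write $z=\mathbf A\beta$ with $\|\beta\|_\infty\le\kappa\zeta$. Then
$$\kappa\zeta\|\tau-\nu\|_1\ge\beta'(\nu-\tau)=\frac{D(p\|\hat p)}{|u|}+\frac{D(\hat p\|p)}\gamma\ge f(p).$$
For both algorithms, therefore,
$$f(p)-f(p^+)\ge f(p)^2/(2K\zeta^2). \tag{12}$$

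The inequality $e^x-1-x\ge x^2/(2+|x|)$, together with (2) and (8), gives
$$f(p)\ge D(\hat p\|p)=\sum_i\hat p_i(e^{z_i}-1-z_i)\ge\frac{\zeta^2}{H(2+\zeta)}.$$
With $x=Hf(p)$, this reads $\zeta^2\le2x+x\zeta\le2x+(x^2+\zeta^2)/2$, that is,
$$\zeta^2\le x(4+x). \tag{13}$$
Inequalities (12) and (13) prove (11).

By (11) and concavity, each iteration decreases $x+4\log x$ by at least $1/(2KH)$, unless the fit has been reached. Since $4\log x\le2x$, the values $x_n=Hf(p^{(n)})$ satisfy
$$4\log x_n\le3x_0-\frac n{2KH}\le-8\log(3/\varepsilon)$$
for the stated $n$. So $x_n\le\varepsilon^2/9$, and (13) gives $\zeta\le\varepsilon$. □

*Proof of Theorem 4.1.* Combine Theorem 3.4 or Theorem 3.5 with Lemma A.3 and the bound $f([\xi])\le\Lambda/\sigma$. □

*Proof of Theorem 4.2.* Let $\hat p^{(k)}$ be the fit in $\mathcal G(\xi^{(k)})$. Define the corresponding gaps $f_k$ by (8), using the same $q$ for all $k$. By Theorem 3.4, with probability at least $1-\delta$ all $k_*+1$ fits have $h\le H$.

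Normalization with a number $c$ adds $\log c$ to $\ell$, because $s'q=1$. For $p\in\mathcal G(\xi^{(k)})$, one has $\sum_ip_i^2\le1$, and therefore $\ell([p^2])\ge2\ell(p)$. The entrywise square root of $\hat p^{(k+1)}$ has total between $1$ and $\sqrt I$. Its normalization lies in $\mathcal G(\xi^{(k)})$ and has $c\ge I^{-1/(2\sigma)}$. Hence
$$\ell(\hat p^{(k)})\ge\tfrac12\ell(\hat p^{(k+1)})-\frac{\log I}{2\sigma},$$
and consequently
$$f_{k+1}([p^2])\le2f_k(p)+\frac{\log I}\sigma .$$

The first stage starts with a gap of at most $(2+\log I)/\sigma^2$, since $\|\log\xi^{(0)}\|_\infty\le1$. By Lemma A.3, a stage that starts with such a gap ends $\varepsilon$-accurate and with a gap of at most one. The next stage then starts within the same bound, and induction completes the proof. □

*Proof of Corollary 4.3.* Take $\xi=\exp(-\lambda C)$ entrywise, with $\lambda=2\log m/\varepsilon$. Among the tables with the given margins, the fit minimizes $\lambda$ times the cost minus the entropy. The entropy lies in $[0,2\log m]$, so the cost of the fit is within $\varepsilon$ of the minimum.

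The margins are uniform on $M$. By Example 2.1 and Lemma 3.2, Theorem 4.2 applies with $K\le72$, $k_*+1=O(\log(m/\varepsilon))$ and $H\le16m^4(k_*+1)/\delta$. □

### Lower bounds

**Lemma A.4.** *The local factor of NIS is at least the quantity (5) and at most $1-1/(16\kappa^2h)$.*

*Proof.* Near the fit, $f$ is asymptotically a constant multiple of $\|\log(p/\hat p)\|^2$. By (11), the derivative of the iteration has norm at most $\{1-1/(8\kappa^2h)\}^{1/2}$. This gives the upper bound.

Let $t=\mathbf A'\hat p$. For $z\in T$, put
$$\beta_j(z)=\frac1{t_j}\sum_ia_{ij}\hat p_iz_i-c(z),$$
where $c(z)$ is chosen so that $t'\beta(z)=0$. Differentiating (3) gives the map $z\mapsto z-Qz$ on $T$, where $Qz=\mathbf A\beta(z)$. Moreover,
$$\langle\tilde z,Qz\rangle=\sum_jt_j\beta_j(\tilde z)\beta_j(z).$$
Thus $Q$ is self-adjoint. It is positive definite by the injectivity shown in Lemma A.1. Let $\lambda$ be its smallest eigenvalue. For $w=Qz$,
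$$t_{\min}\|w\|_\infty^2\le t_{\min}\|\beta(z)\|_\infty^2\le\langle z,Qz\rangle\le\|w\|^2/\lambda .$$
The local factor is at least $1-\lambda$, which proves (5). □

*Proof of Theorem 5.3.* The cells are the pairs $(k,j)$, with level $k=1,\dots,m$ and $j=0,1,2$. For each $k$, the matrix $\frac92\mathbf A$ has two columns. The first is the indicator of level $k$. The second equals $(0,1,2)$ on level $k$, equals $(\frac32,0,\frac32)$ on level $k-1$ if $k>1$, and vanishes elsewhere. Then $\sigma=2/9$, and $V$ consists of the vectors
$$(z_{k0},z_{k1},z_{k2})=\big(\alpha_k,\ \alpha_k+\lambda_k-\tfrac32\lambda_{k+1},\ \alpha_k+2\lambda_k\big),\qquad\lambda_{m+1}=0. \tag{14}$$
Since $|\alpha_k|$ and $|\lambda_k|$ are at most $\|z\|_\infty$, one has $\kappa\le\frac92\cdot\frac52<12$. Let $\log\xi$ equal $W_k=6^{m-k+1}$ in cell $(k,1)$ and zero in the other cells. Let $\bar y$ equal $(1,2,1)$ on each level.

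Take $y$ within one percent of $\bar y$. Because $\mathbf 1\in V$, the fit shares with $y/|y|$ its level totals $\pi_k$ and the quantities $\hat p_{k1}+2\hat p_{k2}-\frac32\hat p_{k-1,1}$, where the last term is absent for $k=1$. Put $x_k=(\hat p_{k1}+2\hat p_{k2})/\pi_k$. For $k>1$, the inequality $0\le\hat p_{k-1,1}\le\pi_{k-1}$ gives
$$\frac16<\frac{0.93}{4.04}\le x_k\le\frac{1.07+6.06}{3.96}<\frac{11}6 .$$
The outer bounds also hold for $k=1$. As $\pi_k\ge0.98/m$, it follows that $t_{\min}\ge1/(30m)$.

Write $\log\hat p-\log\xi$ in the form (14), and put $c_k=W_k-\frac32\lambda_{k+1}$. On level $k$, the fit is proportional to $(1,e^{\lambda_k+c_k},e^{2\lambda_k})$. If $c_k\ge0$, then
$$\tfrac16\le\min(x_k,2-x_k)\le3e^{c_k-|\lambda_k|},$$
so $|\lambda_k|\le c_k+3$. Downward induction on $k$ now gives $W_k/2\le c_k\le3W_k/2$ and $|\lambda_k|\le2W_k$. Therefore
$$\min(\hat p_{k0},\hat p_{k2})\le\sqrt{\hat p_{k0}\hat p_{k2}}=\hat p_{k1}e^{-c_k}\le\pi_ke^{-W_k/2}. \tag{15}$$

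Next, construct a vector $z$ of the form (14), with coefficients $\tilde\alpha_k,\tilde\lambda_k$. Take $\tilde\lambda_m=1$ and $\tilde\alpha_m=-1$. For $k<m$, choose $\tilde\lambda_k=\pm\frac32\tilde\lambda_{k+1}$ and $\tilde\alpha_k$ so that $z$ vanishes in cell $(k,1)$ and in the more probable of the cells $(k,0)$ and $(k,2)$. In the remaining cell, $|z|=2(3/2)^{m-k}$.

By (15), each level contributes at most $\pi_k$ to $\|z\|^2$, so $\|z\|\le1$. The vector $w=z-(\hat p'z)\mathbf 1$ belongs to $T$ and satisfies $\|w\|\le1$ and $\|w\|_\infty\ge(3/2)^{m-1}$. By (5), the local factor is at least
$$1-30m(4/9)^{m-1}\ge1-60m2^{-m}.\qquad\square$$
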